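# Quantum and parallel lower bounds for Lipschitz geodesically convex optimization on hyperbolic space

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $M$-Lipschitz geodesically convex function on hyperbolic space $\mathbb H^d$ with a minimizer in a known ball of radius $r$. Criscitiello (2026) and Wu et al. (2026) showed that deterministic first-order algorithms need $\Omega(\zeta_r/\epsilon^2)$ queries to reach accuracy $\epsilon Mr$, where $\zeta_r=r/\tanh r$. We prove that $\Omega(\zeta_r/\epsilon^2)$ *rounds* are needed, even by randomized or quantum algorithms that make many queries per round to an arbitrary local oracle. Dimension $\widetilde O(\epsilon^{-4})$ suffices, and the exponent $4$ is optimal.

We also show that the factor $\zeta_r$ is not specific to one oracle model. Up to logarithms, the hyperbolic complexity is $\zeta_r$ times the Euclidean complexity, for classical or quantum algorithms, value or first-order oracles, and any batch size. Both lower bounds come from an explicit lifting that turns a multiscale sequence of Euclidean convex functions into one Lipschitz geodesically convex function.

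## 1 Introduction

We study the problem
$$\min_{x\in\mathbb H^d}f(x),$$
where $\mathbb H^d$ has curvature $-1$ and $f$ is Lipschitz and convex along every geodesic (g-convex). The Riemannian subgradient method is optimal for this problem among deterministic algorithms that query one point at a time. In high-dimensional Euclidean space much more is true: randomness, parallelism and quantum queries all fail to improve on the subgradient method. We ask whether these resources can reduce the additional cost of curvature.

### 1.1 Problem class, oracles, and round complexity

Fix $x_{\rm ref}\in\mathbb H^d$. Let $\mathcal F^d_{r,M}$ consist of the g-convex $M$-Lipschitz functions $f:\mathbb H^d\to\mathbb R$ that attain their minimum $f^*$ in the closed ball $B(x_{\rm ref},r)$. The task is:
$$\text{given }f\in\mathcal F^d_{r,M},\text{ find }x\text{ with }f(x)-f^*\le\epsilon Mr.\tag{Lip}$$
We compare it with the following Euclidean task:
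$$\begin{gathered}\text{given a convex 1-Lipschitz }\phi:\mathbb R^d\to[0,\infty)\text{ with a zero in the closed unit ball,}\\ \text{find }y\text{ with }\phi(y)\le\delta.\end{gathered}\tag{Euc}$$

A *value oracle* returns $f(x)$. A *first-order oracle* also returns a subgradient, selected by a fixed map. A *local oracle* is any rule whose answer depends only on $x$ and the germ of $f$ at $x$. For example, it may return the value, the whole subdifferential, and every derivative that exists.

An algorithm with *batch size* $Q$ submits $Q$ queries in each round, and outputs a point after its last round.

- A *classical* algorithm may be randomized. It queries arbitrary points and receives exact answers.
- A *quantum* algorithm first chooses a finite set of possible query and output points, and a map $\operatorname{enc}$ from answers to bit strings of some fixed length. Both may be arbitrarily fine. A round applies $|x,y\rangle\mapsto|x,y\oplus\operatorname{enc}(\mathcal O(x))\rangle$ to $Q$ pairs of registers. Arbitrary unitaries act between rounds, and a final measurement gives the output.

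All algorithms and random oracles are assumed measurable.

A *model* specifies classical or quantum computation, a value or first-order oracle, and a batch size. In a given model, let $H(d,r,\epsilon)$ be the least $R$ with this property: for every distribution on functions and their oracles, some $R$-round algorithm solves (Lip) with probability greater than $1/2$. Define $E(d,\delta)$ in the same way for (Euc). Lower bounds on these quantities are also worst-case lower bounds.

The letters $c,C,\epsilon_0$ denote positive universal constants, and $[u]_+=\max\{u,0\}$. We use $\max\{1,r\}\le\zeta_r\le1+r$ throughout.

### 1.2 Previous bounds and the main results

Zhang and Sra (2016) solve (Lip) with $O(\zeta_r/\epsilon^2)$ subgradient queries. Lower bounds that grow with $\zeta_r$ began with Hamilton and Moitra (2021) for noisy oracles and Criscitiello and Boumal (2022) for exact ones. Criscitiello and Boumal (2023) obtained $\Omega(\zeta_r/\epsilon^2)$ for a restricted class of methods. Criscitiello (2026) and Wu et al. (2026) independently extended this to all deterministic first-order algorithms, in dimension of order $\zeta_r/\epsilon^2$. Their theorems count sequential queries, and do not cover randomized or quantum algorithms.

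In Euclidean space, parallel lower bounds go back to Nemirovski (1994). Bubeck et al. (2019) showed that $\Omega(\epsilon^{-2})$ rounds are needed in dimension $\widetilde\Omega(\epsilon^{-4})$, and Garg et al. (2021) proved the corresponding quantum query bound. Our first theorem combines these features with the full curvature factor.

**Theorem 1.1 (Tight lower bound on rounds).** *Let $r,M>0$, $0<\epsilon\le\epsilon_0$, $Q\ge1$, $0<\kappa<1$, and*
$$d\ge C\,\epsilon^{-4}\log^2\frac1\epsilon\,\log\frac{Q\zeta_r}{\kappa\epsilon}.$$
*There is a distribution on $\mathcal F^d_{r,M}$, with $f^*=0$ always, such that the following holds for every local oracle. Every classical or quantum algorithm with batch size $Q$ and at most $c\,\zeta_r/\epsilon^2$ rounds outputs, with probability at least $1-\kappa$, a point $x$ with*
$$f(x)-f^*\ge2\epsilon Mr.$$

Thus the dimension-independent round complexity is $\Theta(\zeta_r/\epsilon^2)$ for every batch size, classically and quantumly, with no logarithmic loss. The dimension depends only logarithmically on $\zeta_r$. Our numerical constants are worse than those of Criscitiello (2026), and we do not arrange for the minimizer to be unique.

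The second theorem transfers arbitrary bounds between the two geometries.

**Theorem 1.2 (Black-box comparison).** *Let $r>0$ and $0<\epsilon\le\epsilon_0$.*

*(a) In every classical model, for $d\ge2$,*
$$H(d,r,\epsilon)\ge\frac{c\,\zeta_r}{\log^2(1/\epsilon)}\,\bigl(E(d-1,C\epsilon)-1\bigr).$$

*(b) In every quantum model, if $b=\lceil C\log(Q\zeta_r/\epsilon)\rceil$ and $d>bd'$, then*
$$H(d,r,\epsilon)\ge\frac{c\,\zeta_r}{\log^2(1/\epsilon)}\,E\bigl(d',C\sqrt b\,\epsilon\bigr).$$

*(c) In every model,*
$$H(d,r,\epsilon)\le C\,\zeta_r\log^{5/2}(1/\epsilon)\,E(d,c\epsilon).$$

Known Euclidean results then give the following. Tildes hide powers of $\log(d/\epsilon)$, and in (iii) also powers of $\log(2\zeta_r)$.

**Corollary 1.3.** *Let $r>0$ and $0<\epsilon\le\epsilon_0$.*

*(i) A classical first-order algorithm with batch size $\operatorname{poly}(d/\epsilon)$ solves (Lip) in $\widetilde O(\zeta_r\,d^{1/3}\epsilon^{-2/3})$ rounds. Hence the exponent $4$ in Theorem 1.1 cannot be lowered.*

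*(ii) For classical algorithms with a value oracle, $Q=1$ and $d\ge C$,*
$$H(d,r,\epsilon)=\widetilde\Theta\bigl(\zeta_r\,d\min\{d,\epsilon^{-2}\}\bigr).$$

*(iii) For quantum first-order algorithms with $Q=1$, $d\ge C\log(\zeta_r/\epsilon)$ and $\epsilon\le cd^{-3/2}$,*
$$H(d,r,\epsilon)=\widetilde\Theta(\zeta_r\,d).$$

### 1.3 Construction and geometric ideas

**Distance becomes scale.** In the upper half-space model, descending a distance $r$ shrinks the Euclidean scale by $e^{-r}$. This leaves room for about $\zeta_r$ Euclidean problems, each centered at the solution of the preceding one. The nested spheres of Criscitiello and Boumal (2023, Appendix A) can be viewed in this way.

**Hiding the finer scales.** We take a maximum of the Euclidean functions, giving the one at scale $t$ the weight $t^\beta$. Finer functions then have smaller slopes, so an unsolved coarse problem masks them. The maximum grows with degree $1+\beta$ across scales, and we let $N$ be its $(1+\beta)$-th root. The function $N$ is slightly nonconvex. For $\beta$ of order $1/\log(1/\epsilon)$, this defect can be repaired at constant cost.

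**The lifting.** At horizontal position $z$ and height $h$, the hard function is essentially
$$\log\Bigl(h+\frac{\Psi(z)}h\Bigr)+\Lambda\,G\Bigl(\frac{N(z)}h\Bigr),\qquad\Psi\asymp N^2.$$
The first term imitates the Busemann function of the hidden boundary point, but uses only the coarse approximations of that point that are already visible. The second term is convex enough to absorb the resulting error.

**Organization.** Section 2 collects background, and Section 3 constructs the lifting. Section 4 proves Theorem 1.1. Section 5 proves parts (a) and (b) of Theorem 1.2. Section 6 proves part (c) and Corollary 1.3.

## 2 Background

### 2.1 The upper half-space model

Put $n=d-1$. We identify $\mathbb H^d$ with $\{(z,h):z\in\mathbb R^n,\ h>0\}$, with metric $(|dz|^2+dh^2)/h^2$ and $x_{\rm ref}=(0,1)$. Then
$$\cosh\operatorname{dist}\bigl((z,h),x_{\rm ref}\bigr)=\frac{|z|^2+h^2+1}{2h}.\tag{1}$$
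Primes denote derivatives along a unit-speed geodesic. Set $a=-h'/h$ and $p=|z'|/h$, so that $a^2+p^2=1$.

The functions $1/h$, $z_i/h$ and $(|z|^2+h^2)/h$ are linear in the hyperboloid model, so each satisfies $u''=u$. Subtracting from a $C^2$ function $\psi(z)$ its affine Taylor polynomial therefore gives
$$\Bigl(\frac\psi h\Bigr)'=a\frac\psi h+\frac{\psi'}h,\qquad\Bigl(\frac\psi h\Bigr)''=\frac\psi h+\frac{\nabla^2\psi[z',z']}h.\tag{2}$$

### 2.2 Convexity from smooth minorants

A *minorant* of $f$ at $x$ is a $C^2$ function $\bar f$, defined near $x$, with $\bar f\le f$ and $\bar f(x)=f(x)$.

**Lemma 2.1.** *Let $f$ be continuous on an open convex subset of $\mathbb H^d$ or $\mathbb R^d$. Suppose that at each $x$ it has a minorant $\bar f$ with $\operatorname{Hess}\bar f(x)\succeq0$ and $\|\nabla\bar f(x)\|\le M$. Then $f$ is g-convex and $M$-Lipschitz, and $\nabla\bar f(x)\in\partial f(x)$.*

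*Proof.* Restrict $f$ to a geodesic with parameter $t$. For $\eta>0$ and any affine function $A$, the function $f+\eta t^2-A$ has no interior local maximum, because its minorant has positive second derivative. Hence $f+\eta t^2$ lies below its chords. Letting $\eta\to0$ proves convexity. The directional derivatives of $f$ at $x$ dominate those of $\bar f$, so $\nabla\bar f(x)$ is a subgradient. The Lipschitz bound follows. ∎

### 2.3 Three facts about queries

We regard the output of an $R$-round algorithm as its batch number $R+1$. The first fact is the hybrid argument of Bennett et al. (1997).

**Lemma 2.2.** *Let oracles $\mathcal O,\mathcal O^{(1)},\dots,\mathcal O^{(R)}$ and sets $X_1,\dots,X_{R+1}$ be jointly random, with $\mathcal O^{(t)}=\mathcal O$ outside $X_t$. Consider the modified run of an algorithm in which round $t$ is answered by $\mathcal O^{(t)}$. Suppose that for each $t\le R+1$, batch $t$ of this run, if measured, meets $X_t$ with probability at most $\omega$. Then the output of the run with $\mathcal O$ lies in $X_{R+1}$ with probability at most $4(R+1)^2\omega$.*

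*Proof.* Classically, the two runs coincide until a batch meets its set, and a union bound suffices.

In the quantum case, use the norm $(\mathbb E\|\cdot\|^2)^{1/2}$ on random states. The two unitaries for round $t$ agree on basis states whose batch avoids $X_t$. Applied to the state of the modified run, they give results at distance at most $2\sqrt\omega$. By telescoping, the final states are within $2R\sqrt\omega$. The component of the true final state with output in $X_{R+1}$ thus has norm at most $(2R+1)\sqrt\omega$. ∎

The second fact lets a quantum reduction compute with exact answers.

**Lemma 2.3.** *Fix a random value or first-order oracle and finitely many measurable maps with finite range, each taking as arguments its answers at some fixed points. With probability arbitrarily close to one, every one of these maps agrees with a fixed function of a finite-precision encoding of its arguments.*

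*Proof.* The dyadic partitions of growing cubes give increasing finite $\sigma$-algebras that generate the Borel sets. Apply martingale convergence to the indicator of each level set, and take a union bound. ∎

So if each answer of one oracle is a measurable function of one answer from each of several others, a quantum round of the former can be simulated, with arbitrarily small error, by two rounds of each of the latter. The first round computes the encoded answers and the second erases them.

**Lemma 2.4 (Parallel repetition; Gutoski, 2010, Theorem 4.9).** *Suppose a finite-dimensional quantum verifier exchanges a fixed number of messages with one prover, and no prover makes it accept with probability above $s$. If $b$ independent copies run in parallel, no prover makes all of them accept with probability above $s^b$.*

## 3 Lifting a Euclidean chain

Fix $r,M>0$ and $L\ge16$, and put
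$$\beta=\frac1{8\log L},\qquad c_0=2^{-21},\qquad c_1=2^{-25}.$$
A *chain* of length $m$ consists of

- scales $1=h_0>\dots>h_{m-1}\ge e^{-c_0\zeta_r}$, with the convention $h_m=0$;
- centers $\xi_0=0,\xi_1,\dots,\xi_m=\xi$ in $\mathbb R^n$;
- convex $(L/2)$-Lipschitz functions $\ell_0,\dots,\ell_{m-1}$ on $\mathbb R^n$,

such that
$$|\xi-\xi_j|\le h_j,\qquad\ell_j(\xi)\le-h_j\qquad(0\le j<m).\tag{3}$$
A point $z$ is *blocked at level $k$* if
$$\ell_k(z)>8\bigl(h_k+|z-\xi_k|\bigr)\quad\text{and}\quad h_k^\beta\ell_k(z)>h_j^\beta\ell_j(z)\ \text{ for }k<j<m.\tag{4}$$
This is an open condition on $z$.

**Proposition 3.1 (Lifting).** *There is a continuous map $\pi:\mathbb H^d\to\mathbb R^n$, depending only on $r$, with the following property. Every chain determines a function $f\in\mathcal F^d_{r,M}$ with $f^*=0$ such that, whenever $\pi(x)$ is blocked at level $k$:*

*(i) $f(x)\ge c_1Mr/L$;*

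*(ii) $f(x)$ is a function of $x$, of $\xi_0,\dots,\xi_k$, and of $\ell_0(\pi(x)),\dots,\ell_k(\pi(x))$. This function depends only on $k,r,M,L$ and the scales.*

*Moreover, first-order oracles for the $\ell_j$ determine a first-order oracle for $f$ such that (ii) holds with oracle answers in place of values.*

Set $\Lambda=2^{17}$ and $r_0=8(\Lambda+4)$. Sections 3.1–3.3 prove the proposition for $r\ge r_0$, with $\pi(z,h)=z$. Section 3.4 treats $r<r_0$.

### 3.1 The hard function

For $t\in2^{\mathbb Z}$, let $\xi(t)=\xi_j$, where $j$ is the least index with $h_j\le t$. Then $|\xi(t)-\xi|\le t$. If $t\ge h_k$, this index is at most $k$. The function
$$\ell^t(z)=8\bigl(|z-\xi(t)|-2t\bigr)$$
is convex and $(L/2)$-Lipschitz, with $\ell^t(\xi)\le-t$ and $\ell^t(z)\le8|z-\xi|$. Put $\tau=e^{-r/2}$ and define $N>0$ by
$$N(z)^{1+\beta}=\max\Bigl\{\tau^{1+\beta},\ \max_{j<m}h_j^\beta\ell_j(z),\ \sup_{t\in2^{\mathbb Z}}t^\beta\ell^t(z)\Bigr\}.\tag{5}$$
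On a bounded set only finitely many terms reach $\tau^{1+\beta}$, so $N$ is continuous. We have
$$N(\xi)=\tau,\qquad N(z)\ge|z-\xi|.\tag{6}$$
For the second claim, let $\rho=|z-\xi|>0$ and choose $t\in(\rho/8,\rho/4]$. Then $\ell^t(z)\ge8(\rho-3t)\ge2\rho$ and $t^\beta\ge\rho^\beta/2$.

Next define
$$\Psi(z)=\max_{t\in2^{\mathbb Z}}\bigl\{|z-\xi(t)|^2+\Gamma_t(N(z))\bigr\},\qquad\Gamma_t(N)=32\,t^{1/2}N^{3/2}-8t^2.\tag{7}$$

**Lemma 3.2.** *The maximum in (7) is attained, $\Psi$ is continuous, and $20N^2\le\Psi\le40N^2$. Every maximizing $t$ satisfies $N/4<t<3N$ and $\Gamma_t(N)\ge4N^2$.*

*Proof.* Write $t=uN$. Then $\Gamma_t(N)/N^2=32\sqrt u-8u^2\le24$, and (6) gives $|z-\xi(t)|\le(1+u)N$. The term with $u\in(1/2,1]$ is at least $20N^2$. Every term with $u\le1/4$ or $u\ge3$ is below $18N^2$. So the maximum is locally over finitely many $t$, and at a maximizer $|z-\xi(t)|^2\le16N^2$. All claims follow. ∎

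Finally, let $G(w)=\int_0^wg$, where
$$g(w)=\frac w{1+w}\Bigl(\frac{1+w}{L+w}\Bigr)^{8\beta}\frac{2L}{\sqrt{w^2+4L^2}}.$$
By the choice of $\beta$, the middle factor lies in $[1/e,1]$. Define
$$\hat f(z,h)=\log\Bigl(h+\frac{\Psi(z)}h\Bigr)+\Lambda\,G\Bigl(\frac{N(z)}h\Bigr).\tag{8}$$

### 3.2 Convexity

**Lemma 3.3.** *The function $\hat f$ is g-convex and $3\Lambda L$-Lipschitz.*

*Proof.* We apply Lemma 2.1 at a point $(z,h)$.

**The minorant.** Choose an active term of (5), replace it by an affine support at $z$, and take the $(1+\beta)$-th root. This gives a minorant $\bar N$ of $N$ with
$$\nabla^2\bar N=-\beta\,\nabla\bar N\,\nabla\bar N^{\top}/\bar N,\qquad|\nabla\bar N(z)|\le L.$$
The gradient bound is trivial for the constant term. Any other active term has the form $t^\beta\ell$, with $\ell(z)>0$ and $\ell(\xi)\le-t$. Then $N(z)\ge|z-\xi|\ge t/L$, and so
$$|\nabla\bar N(z)|\le(t/N)^\beta L/2\le e^{1/8}L/2\le L.$$

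Now choose a maximizing $t$ in (7), and set
$$\bar\Psi=|\cdot-\xi(t)|^2+\Gamma_t(\bar N),\qquad U=h+\bar\Psi/h,\qquad w=\bar N/h.$$
Since $\Gamma_t$ and $G$ are increasing, $\log U+\Lambda G(w)$ is a minorant of $\hat f$. Differentiate at $(z,h)$ along any unit-speed geodesic, and put $\nu=\bar N'/h$. By (2),
$$|\nu|\le Lp,\qquad w'=aw+\nu,\qquad w''=w-\beta\nu^2/w.$$

**The second term.** Logarithmic differentiation gives
$$\frac wg\frac{dg}{dw}=\chi-\frac{w^2}{w^2+4L^2},\qquad\chi=\frac{1-8\beta}{1+w}+\frac{8\beta L}{L+w}\in(0,1].$$
Consequently
$$(G(w))''=\frac{g(w)}w\bigl(\sigma w^2+\chi w'^2-\beta\nu^2\bigr),\qquad\sigma=1-\frac{w'^2}{w^2+4L^2}.$$
Cauchy–Schwarz gives both $w'^2\le w^2+L^2$ and $w'^2\le(a^2+p^2/4)(w^2+4L^2)$. Hence $|(G(w))'|\le2L$, and
$$\sigma\ge\frac{3L^2}{w^2+4L^2},\qquad\sigma\ge\frac34p^2.\tag{9}$$

Suppose $w\le L$. Then $\sigma\ge3/5$, $\chi\ge\frac1{2(1+w)}+4\beta$, and $g(w)/w\ge\frac1{4(1+w)}$. Using $w'^2\ge\nu^2/4-w^2/3$, we obtain
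$$(G(w))''\ge\frac{w^2}{16(1+w)}+\frac{\nu^2}{32(1+w)^2}.\tag{10}$$

Suppose $w\ge L$. Then $\beta\nu^2\le\beta p^2w^2\le\sigma w^2/2$ and $wg(w)\ge L/(e\sqrt5)\ge1$. The geometric mean of the two bounds in (9) is at least $2Lp/(3w)$. Therefore
$$(G(w))''\ge\frac\sigma2\ge\frac{Lp}{3w}.\tag{11}$$

**The first term.** The function $\bar N^{3/2}$ is a power, with exponent above one, of a positive affine function. So $\bar\Psi-|z|^2$ is convex. Writing
$$U=\frac{h^2+|z|^2}h+\frac{\bar\Psi-|z|^2}h$$
and using (2), we find $U''\ge U$. Thus
$$(\log U)''\ge-D,\qquad D=(U'/U)^2-1.$$
Also $U'/U=a\cos\theta+\mu\sin\theta$, where
$$\cos\theta=\frac{\Psi-h^2}{\Psi+h^2},\qquad\sin\theta=\frac{2h\sqrt\Psi}{\Psi+h^2}\le\frac1w,\qquad\mu=\frac{\bar\Psi'}{2h\sqrt\Psi}.$$
By Cauchy–Schwarz and Lemma 3.2,
$$\mu^2\le\frac{\bigl(|z-\xi(t)|\,p+24\sqrt{tN}\,|\nu|\bigr)^2}{|z-\xi(t)|^2+\Gamma_t(N)}\le p^2+\frac{576\,tN}{\Gamma_t(N)}\nu^2\le p^2+432\nu^2.$$
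In particular $|\mu|\le21Lp$. We obtain two bounds on $D$:
$$D\le a^2+\mu^2-1\le432\nu^2,\qquad D\le\frac{2|\mu|}w+\frac{\mu^2}{w^2}.$$
The first also shows that $|U'/U|\le21L$.

**Comparison.** These bounds, together with (10) and (11), give the following.

| Range | $D$ is at most | $(G(w))''$ is at least |
|---|---|---|
| $w\le1$ | $432\nu^2$ | $\nu^2/128$ |
| $1\le w\le L$ | $3+864\nu^2/w^2$ | $1/32+\nu^2/(128w^2)$ |
| $w\ge L$ | $483Lp/w$ | $Lp/(3w)$ |

Since $\Lambda>864\cdot128$, we have $\Lambda(G(w))''\ge D$ in every row. The minorant therefore has nonnegative second derivative. Its first derivative has absolute value at most $21L+2\Lambda L\le3\Lambda L$. ∎

### 3.3 The minimum and the blocked points

Set
$$f=\frac M{3\Lambda L}\Bigl[\hat f+\frac r2-\Lambda-4\Bigr]_+.$$
This function is g-convex and $M$-Lipschitz. By (6) and Lemma 3.2, $\hat f(\xi,\tau)\le\log(41\tau)+\Lambda$, so $f(\xi,\tau)=0$. By (1), this point is within distance $r/2+\log3\le r$ of $x_{\rm ref}$. Hence $f\in\mathcal F^d_{r,M}$ and $f^*=0$.

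Let $z$ be blocked at level $k$. Then $N^{1+\beta}>8h_k^{1+\beta}$, so $N>4h_k\ge e^{-r/4}$. For every height $h$,
$$\hat f(z,h)\ge\log(2\sqrt\Psi)\ge\log N\ge-r/4.$$
Since $r\ge r_0$, we get $f(z,h)\ge Mr/(24\Lambda L)$. This proves (i).

By (4), no term of (5) with $j>k$ is active at $z$. Neither is a term with $t<h_k$, because
$$\ell^t(z)\le8|z-\xi|\le8(h_k+|z-\xi_k|)<\ell_k(z).$$
Every maximizer in (7) has $t>N/4>h_k$. So both maxima can be restricted to $j\le k$ and $t\ge h_k$. This proves (ii).

For the first-order oracle, return the zero subgradient where $f=0$. Elsewhere, return the rescaled gradient of the minorant of Lemma 3.3, built from the supplied subgradients with ties broken in a fixed order. It is a subgradient by Lemma 2.1. It involves only active terms, so (ii) holds for it too.

### 3.4 Bounded radius

For $r<r_0$, put $\bar r=\min\{r,1\}$, $\pi(z,h)=z/\bar r$, and $\Phi=\max\{0,\max_jh_j^\beta\ell_j\}$. For $x=(z,h)$, define
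$$f(x)=M\max\Bigl\{\operatorname{arcsinh}\frac{\bar r\,\Phi(z/\bar r)}{Lh},\ \operatorname{dist}(x,x_{\rm ref})-\bar r\Bigr\}.$$
Replace $\Phi$ by an affine support, and call the resulting argument of $\operatorname{arcsinh}$ $w$. At the point of contact, $w\ge0$, and (2) gives $w''=w$ and $w'^2\le1+w^2$. So $|(\operatorname{arcsinh}w)'|\le1$ and
$$(\operatorname{arcsinh}w)''=\frac{w(1+w^2-w'^2)}{(1+w^2)^{3/2}}\ge0.$$
By Lemma 2.1 and the convexity of distance, $f$ is g-convex and $M$-Lipschitz. It is nonnegative and vanishes at $(\bar r\xi,1)\in B(x_{\rm ref},\bar r)$.

Let $\pi(x)$ be blocked at level $k$. Here $h_k\ge1/e$, so $\Phi(\pi(x))\ge1$. If $\operatorname{dist}(x,x_{\rm ref})\ge2\bar r$, then $f(x)\ge M\bar r$. Otherwise $h\le e^2$, and $f(x)\ge M\bar r/(16L)$. Since $\bar r\ge2^{-21}r$, this proves (i). No term of $\Phi$ with $j>k$ is active, so (ii) and the oracle statement follow as before. This completes the proof of Proposition 3.1. ∎

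In Sections 4 and 5 we take
$$\epsilon_0=2^{-35},\qquad L=\frac{c_1}{2\epsilon}.$$
Then $f(x)\ge2\epsilon Mr$ whenever $\pi(x)$ is blocked at some level.

## 4 A random chain and the tight lower bound

Each level of our chain hides one random direction, as in Nemirovski (1994). We add a *wall* that penalizes movement in directions not yet known to be useful. Walls are due to Bubeck et al. (2019), and Garg et al. (2021) used them against quantum algorithms. Our wall gradually forgets old directions, which allows the chain to be much longer than the dimension.

### 4.1 The chain

Set
$$s=\frac{130}L\le\frac12,\quad q=1-s^2,\quad\eta=\frac{\beta s^2}{24},\quad\gamma=e^{\beta s^2/2},\quad J=\Bigl\lceil\frac{2\log(1/\eta)}{\beta s^2}\Bigr\rceil.$$
Then $\eta\gamma^J\ge1$ and $q^J\le\eta^2$. The hypothesis of Theorem 1.1 ensures $n\ge2J$. Let
$$m=1+\Bigl\lfloor\frac{c_0\zeta_r}{2s^2}\Bigr\rfloor,\qquad h_j=q^j\quad(j<m).$$
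Since $q\ge e^{-2s^2}$, we have $h_{m-1}\ge e^{-c_0\zeta_r}$.

Draw unit vectors $e_0,\dots,e_{m-1}$ successively. Let $\Pi_j$ be the orthogonal projection onto the complement of $\{e_i:\max\{0,j-J\}\le i<j\}$, and choose $e_j$ uniformly from the unit sphere of its range. Put $\xi_{j+1}=\xi_j+sh_je_j$, and define
$$\begin{aligned}V_j&=\bigl\{v:|v|\le1,\ |\langle v,e_i\rangle|\le\eta\gamma^{[j-i]_+}\text{ for all }i<m\bigr\},\\ W_j(z)&=\max_{v\in V_j}\bigl\{s^{-1}\langle v,z-\xi_j\rangle-h_{m-1}|v|^2\bigr\}\ge0,\\ P_j(z)&=\sqrt{h_j^2+|z-\xi_j|^2},\qquad S_j=P_j+W_j,\\ \ell_j(z)&=13\Bigl(S_j(z)+\max\bigl\{-2h_j,\,-3s^{-1}\langle e_j,z-\xi_j\rangle\bigr\}\Bigr).\end{aligned}$$

**Lemma 4.1.** *These data always form a chain.*

*Proof.* Each $\ell_j$ is convex, with Lipschitz constant at most $13(1+4/s)\le L/2$. Since $e_j$ is orthogonal to the next $J$ directions,
$$|\langle e_j,\xi-\xi_{j+1}\rangle|\le\sum_{i>j+J}sh_i\le h_jq^J/s\le\eta h_j.$$
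Backward induction on $j$ now gives
$$|\xi-\xi_j|^2\le(s^2+2s\eta+q^2)h_j^2\le h_j^2.$$
Thus $P_j(\xi)\le\sqrt2\,h_j$. Moreover, $W_j(\xi)\le\eta\sum_{i\ge j}h_i\le h_j/4$, and $\langle e_j,\xi-\xi_j\rangle\ge(s-\eta)h_j\ge2sh_j/3$. Hence $\ell_j(\xi)\le13(\sqrt2+\frac14-2)h_j\le-h_j$. ∎

### 4.2 One level per round

Fix $z$ and $k<m$. For $i\le k$, define $W_i^{(k)}$ like $W_i$, but omit the constraints that involve $e_k,\dots,e_{m-1}$. Let $v_i$ be its unique maximizer at $z$. This vector is determined by $e_0,\dots,e_{k-1}$.

For $j\ge k$, let $u_j$ be the normalization of $\Pi_j(z-\xi_j)$, or zero if that vector vanishes. It is determined by $e_0,\dots,e_{j-1}$. Call $z$ *$k$-typical* if
$$|\langle v_i,e_l\rangle|<\eta\quad(i\le k\le l<m),\qquad|\langle u_j,e_l\rangle|<\eta\quad(k\le j\le l<m).$$
Given its predecessors, $e_l$ is uniform on the unit sphere of a subspace of dimension at least $n/2$. By the spherical cap bound (Ball, 1997, Lemma 2.2), each inequality fails with probability at most $2e^{-n\eta^2/4}$. Therefore
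$$\mathbb P(z\text{ is not }k\text{-typical}\mid e_0,\dots,e_{k-1})\le4m^2e^{-n\eta^2/4}.\tag{12}$$

**Lemma 4.2.** *A $k$-typical point $z$ is blocked at level $k$. Moreover, $W_i=W_i^{(k)}$ near $z$ for every $i\le k$.*

*Proof.* The maximizer $v_i$ is the projection of $(z-\xi_i)/(2sh_{m-1})$ onto a closed convex set, so it is continuous in $z$. It satisfies the omitted constraints strictly at $z$, and hence nearby. This proves the second claim.

For $j\ge k$ we have $u_j\in V_j$. Indeed, the constraints with $i\ge j$ hold by typicality, those with $j-J\le i<j$ hold by orthogonality, and the older ones are vacuous because $\eta\gamma^J\ge1$. Testing $W_j$ with $u_j$ and using $P_j\ge h_{m-1}$ gives $S_j\ge|\Pi_j(z-\xi_j)|/s$. Hence
$$|\langle e_j,z-\xi_j\rangle|\le\eta sS_j,\qquad1-3\eta\le\frac{\ell_j}{13S_j}\le1+3\eta.\tag{13}$$
In particular $\ell_k\ge12P_k>8(h_k+|z-\xi_k|)$.

Let $k\le j<m-1$. From (13) and $q^2+s^2\le1$ we get $P_{j+1}^2\le P_j^2+2\eta h_jS_j$, so $P_{j+1}\le P_j+\eta S_j$. From $V_{j+1}\subseteq\gamma V_j$ we get $W_{j+1}\le\gamma(W_j+\eta h_j)$. Together these give $S_{j+1}\le\gamma(1+2\eta)S_j$. Thus
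$$\frac{h_{j+1}^\beta\ell_{j+1}}{h_j^\beta\ell_j}\le q^\beta\gamma\,\frac{(1+2\eta)(1+3\eta)}{1-3\eta}\le e^{-\beta s^2/2+11\eta}<1.$$
This proves (4). ∎

**Proof of Theorem 1.1.** Let $f$ be the lifting of the random chain. Let $f_k$ be given by the formula of Proposition 3.1(ii), with $W_i^{(k)}$ substituted for $W_i$. It is determined by $e_0,\dots,e_k$. Suppose $\pi(x)$ is $k$-typical. By Lemma 4.2 and the openness of (4), $f=f_k$ near $x$, and $f(x)\ge2\epsilon Mr$.

Consider an algorithm with $R\le m-1$ rounds. Let $X_t$ be the set of $x$ such that $\pi(x)$ is not $(t-1)$-typical. Let $\mathcal O^{(t)}$ apply the local oracle to the germs of $f_{t-1}$, with a default answer where it is undefined.

In the modified run, batch $t$ depends on the chain only through $e_0,\dots,e_{t-2}$. By (12), Lemma 2.2 applies with $\omega=4Qm^2e^{-n\eta^2/4}$. The true output therefore has $f(x)\ge2\epsilon Mr$, except with probability at most
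$$16\,Qm^4e^{-n\eta^2/4}.$$
We have $\eta^{-2}=O(\epsilon^{-4}\log^2(1/\epsilon))$ and $m-1=\lfloor c\zeta_r/\epsilon^2\rfloor$. The hypothesis on $d$ makes this probability at most $\kappa$. ∎

## 5 Transferring Euclidean lower bounds

### 5.1 A chain of arbitrary instances

Put
$$\delta=\frac{88}L<1,\qquad\lambda=L^{-1/\beta},\qquad m=1+\Bigl\lfloor\frac{c_0\zeta_r}{8\log^2L}\Bigr\rfloor,\qquad h_j=\lambda^j\quad(j<m).$$
Then $\delta$ is a constant multiple of $\epsilon$, $m\ge c\zeta_r/\log^2(1/\epsilon)$, and $h_{m-1}\ge e^{-c_0\zeta_r}$.

Let $\phi_0,\dots,\phi_{m-1}$ be instances of (Euc) on $\mathbb R^n$, and let $y_j^*$ be the zero of $\phi_j$ of least norm. Define
$$\xi_{j+1}=\xi_j+\frac{h_j}2y_j^*,\qquad y_j(z)=\frac{2(z-\xi_j)}{h_j},$$
$$\ell_j(z)=\frac{18h_j}\delta\,\phi_j(y_j(z))+8|z-\xi_j|-10h_j.$$
Say that $x\in\mathbb H^d$ *solves level $j$* if $\phi_j(y_j(\pi(x)))\le\delta$.

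**Lemma 5.1.** *These data form a chain. If $x$ does not solve level $k$, then $\pi(x)$ is blocked at level $k$.*

*Proof.* The Lipschitz constant of $\ell_j$ is at most $44/\delta=L/2$. Summing a geometric series gives $|\xi-\xi_j|\le h_j$. It follows that $|y_j(\xi)-y_j^*|\le2\lambda$, so $\ell_j(\xi)\le(36\lambda/\delta-2)h_j\le-h_j$.

Put $z=\pi(x)$. If $\phi_k(y_k(z))>\delta$, the first inequality of (4) is immediate. For $j>k$, we have $h_j^\beta\le h_k^\beta/L$ and $\ell_j(z)\le L|z-\xi|$. Hence
$$h_j^\beta\ell_j(z)\le h_k^\beta(h_k+|z-\xi_k|)<h_k^\beta\ell_k(z).\qquad∎$$

Let $f$ be the lifting of this chain, with its value or first-order oracle. Proposition 3.1 gives two facts.

- **(F1)** A solution of (Lip) solves every level.
- **(F2)** Given the instances at levels below $k$, one query to $\phi_k$ decides whether $x$ solves all of the levels $0,\dots,k$. If it does not, the same query determines the oracle answer for $f$ at $x$.

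### 5.2 Classical algorithms

**Proof of Theorem 1.2(a).** Write $E=E(n,\delta)$. We may assume $E\ge2$. Draw the $\phi_j$ and their oracles independently from a distribution on which $E-1$ rounds succeed with probability at most $1/2$.

Fix an $R$-round algorithm for (Lip), and let it query its output forever after round $R$. Let $\sigma_k\le\infty$ be the index of the first batch containing a point that solves all of the levels $0,\dots,k$. Set $\sigma_{-1}=1$. Call level $k$ *fast* if $\sigma_{k-1}<\infty$ and $\sigma_k-\sigma_{k-1}\le E-2$, and *slow* otherwise.

Condition on the algorithm's random seed and the instances below level $k$. By (F2), they determine $\sigma_0,\dots,\sigma_{k-1}$ and the run up to the choice of batch $\sigma_{k-1}$. Suppose this index is finite. An algorithm for $\phi_k$ can continue the simulation for $E-1$ rounds and return its best query. By (F2), it succeeds whenever level $k$ is fast. So level $k$ is slow with conditional probability at least $1/2$.

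The number of slow levels therefore dominates a binomial variable with parameters $m$ and $1/2$. With probability at least $1/2$ it is at least $m/2$, and then
$$\sigma_{m-1}\ge1+m(E-1)/2.$$
By (F1), success requires $\sigma_{m-1}\le R+1$. Hence $H(d,r,\epsilon)\ge m(E-1)/2$. ∎

### 5.3 Quantum algorithms

Stopping times are not available for quantum algorithms. Instead, we make the chance of solving a level quickly so small that Lemma 2.2 applies.

**Proof of Theorem 1.2(b).** Write $E=E(d',\sqrt b\,\delta)$. We may assume $E\ge1$. Take a distribution $\mathcal D$ on which $E-1$ rounds succeed with probability at most $1/2$. For independent samples $\phi^1,\dots,\phi^b$ from $\mathcal D$, put
$$\phi(y^1,\dots,y^b)=b^{-1/2}\max_i\phi^i(\sqrt b\,y^i),$$
ignoring any remaining coordinates of $\mathbb R^n$. This is an instance of (Euc). One query to each component answers a query to $\phi$. A point with $\phi\le\delta$ solves all components to accuracy $\sqrt b\,\delta$.

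We claim that an algorithm making $E-1$ simultaneous rounds of queries to the components finds such a point with probability at most $2^{-b}$. Fix its finite query set and its encoding. Consider a verifier that samples an instance from $\mathcal D$, applies the oracle unitary to the prover's registers in each of $E-1$ rounds, and then checks the prover's output. It needs only a finite table of encoded answers and valid outputs, so it is finite-dimensional. Its provers are quantum algorithms for $\mathcal D$, so it accepts with probability at most $1/2$. Lemma 2.4 proves the claim.

Let $\phi_0,\dots,\phi_{m-1}$ be independent copies of $\phi$, and set $B=\lceil E/2\rceil$. Consider an algorithm for (Lip) with $mB-1$ rounds. Split its $mB$ batches into consecutive blocks $0,\dots,m-1$ of length $B$. For $t$ in block $k$, let $X_t$ be the set of points that solve all of the levels $0,\dots,k$. Let $\mathcal O^{(t)}$ give a default answer on $X_t$ and the true answer elsewhere.

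Condition on the instances below level $k$. By (F2), this fixes the modified run before block $k$. By (F2) and Lemma 2.3, its state at batch $t$ can be prepared, with arbitrarily small error, using at most $2(B-1)\le E-1$ rounds of queries to the components of $\phi_k$. Measure a uniformly chosen query register. By the claim, the result solves level $k$ with probability at most $2^{-b}$. So batch $t$ meets $X_t$ with probability at most $Q2^{-b}$.

By Lemma 2.2 and (F1), the algorithm succeeds with probability at most
$$4(mB)^2Q2^{-b}.\tag{14}$$
It remains to see that $E\le\operatorname{poly}(1/\epsilon)$, independently of $d'$. For a first-order oracle this follows from the subgradient method. For a value oracle it follows from quantum gradient estimation (Jordan, 2005), as we now check.

Run the subgradient method with each iterate perturbed uniformly in a tiny ball. A convex function is differentiable at each perturbed point $y$ almost surely. On any fixed finite grid of vectors $u$, the quotients $(\phi(y+tu)-\phi(y))/t$ then converge to $\langle\nabla\phi(y),u\rangle$ as $t\to0$. Writing a multiple of these quotients into the phase and applying the Fourier transform estimates the gradient with $O(1)$ queries. Under any fixed distribution of instances, the error and failure probability can be made arbitrarily small: first choose the grid, then $t$, and then the precision of points and answers.

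Thus $E=O(\delta^{-2})$ for both oracles, and our choice of $b$ makes (14) at most $1/2$. We conclude that $H(d,r,\epsilon)\ge mB\ge mE/2$. ∎

## 6 The converse reduction

### 6.1 Making a small ball Euclidean

Geodesic-preserving charts were used for optimization by Martínez-Rubio (2022). Reductions to about $\zeta_r$ subproblems on small balls appear in Martínez-Rubio and Pokutta (2023) and Criscitiello, Martínez-Rubio and Boumal (2023). Such a chart does not preserve convexity of functions. The next lemma restores it, so that any Euclidean algorithm can be applied.

**Lemma 6.1.** *Let $\alpha=1/\log(1/\epsilon)$ and $0<\rho\le\sqrt\alpha/15$. Let $F$ be g-convex and 1-Lipschitz, and suppose*
$$\min_{B(x,\rho)}F\le F(x)-2\mu\rho,\qquad\epsilon/24\le\mu\le1/24.$$
*There is an instance $\phi$ of (Euc) on $\mathbb R^d$ such that any $y$ with $\phi(y)\le2^{-15}\epsilon$ gives a point $x^+$ with $F(x^+)\le F(x)-\mu\rho$. Each oracle answer for $\phi$ is determined by $F(x)$ and one oracle answer for $F$.*

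*Proof.* Identify $y\in\mathbb R^d$, $|y|<3$, with the point $\rho y$ of the Klein model centered at $x$. Geodesics are straight lines in this chart, and $B(x,\rho)$ lies in $\{|y|\le1\}$. Along a line with unit Euclidean speed, hyperbolic arc length $s$ satisfies $s'=A/(1-\rho^2|y|^2)$ for a constant $0<A\le\rho$. Hence $s'\le25\rho/24$ and $|s''/s'|\le8\rho^2$. Put
$$u=\frac{[F-F(x)+2\mu\rho]_+}\rho,\qquad v=u^{1+\alpha}\,(1+\rho^2|y|^2).$$
The function $u$ is $\frac{25}{24}$-Lipschitz in $y$, is at most $4$, and has a zero in the unit ball.

Where $u=0$, use the zero minorant of $v$. Elsewhere, the subgradient inequality for $F$ gives a minorant $\bar u$ of $u$ that is affine in $s$ on every line through the point. So $\bar u''=(s''/s')\bar u'$ there. With $Y=\bar u'/\bar u$, the corresponding minorant of $v$ satisfies
$$\frac{\bar v''}{\bar v}\ge(1+\alpha)\bigl(\alpha Y^2-20\rho^2|Y|\bigr)+\rho^2\ge\rho^2-\frac{200\rho^4}\alpha\ge0.$$
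Both $v$ and $|\bar v'|$ are at most $20$. By Lemma 2.1, $v/20$ is convex and 1-Lipschitz.

Set $\phi=\max\{v/20,|y|-1\}$ for $|y|<3$, and $\phi=|y|-1$ for $|y|>2$. The two definitions agree on their overlap, so $\phi$ is an instance of (Euc). If $\phi(y)\le2^{-15}\epsilon$, then $|y|<2$ and
$$u(y)^{1+\alpha}\le20\cdot2^{-15}\epsilon\le\frac\epsilon{576e}\le\Bigl(\frac\epsilon{24}\Bigr)^{1+\alpha}.$$
Thus $u(y)\le\mu$, as required. Subgradients of $\phi$ are supplied by the minorants. ∎

**Proof of Theorem 1.2(c).** Let $x^*\in B(x_{\rm ref},r)$ minimize $f$, and put
$$F=\tfrac12\bigl(f/M+\operatorname{dist}(\cdot,B(x_{\rm ref},r))\bigr),\qquad\rho=\min\{r,\sqrt\alpha/15\}.$$
It suffices to reduce the gap $F-F(x^*)$ to $\epsilon r/2$. We start at $x_{\rm ref}$, where the gap is at most $r/2$, and accept only steps that decrease $F$. Every iterate is then within distance $3r$ of $x^*$.

Run phases with targets $\Delta=r/4,r/8,\dots$, ending with the first target that is at most $\epsilon r/2$. There are $K=O(\log(1/\epsilon))$ phases. Suppose the gap at $x$ exceeds $\Delta$. Moving a fraction $\rho/(3r)$ of the way to $x^*$ shows that Lemma 6.1 applies with $\mu=\Delta/(6r)$. A *stage* runs a Euclidean algorithm on the resulting $\phi$ and keeps the better of the old and new points.

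Within a phase, let $A_i$ be the event that all earlier phases met their targets and the gap still exceeds $\Delta$ before stage $i$. In stage $i$, use an algorithm with $E(d,2^{-15}\epsilon)$ rounds that succeeds with probability above $1/2$ for the law of $\phi$ and its oracle given $A_i$.

On these events the phase starts with gap at most $2\Delta$, and each success lowers the gap by $\Delta\rho/(6r)$. So there are at most $12r/\rho$ successes, and
$$\sum_i\mathbb P(A_i)\le24r/\rho.$$
The events $A_i$ decrease. After $\lceil96Kr/\rho\rceil$ stages, the probability that this phase is the first to miss its target is at most $1/(4K)$. All targets are therefore met with probability at least $3/4$.

There are $O(K^2r/\rho)=O(\zeta_r\log^{5/2}(1/\epsilon))$ stages, each using $O(E(d,2^{-15}\epsilon))$ rounds. In the quantum model the iterates range over a finite set, and Lemma 2.3 implements the comparisons and the oracle for $\phi$ with arbitrarily small error. ∎

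If one classical Euclidean algorithm works for all instances, it can be used in every stage. The resulting hyperbolic algorithm then works for all instances too.

### 6.2 Proof of Corollary 1.3

**(i)** Bubeck et al. (2019) and Carmon et al. (2023) minimize a convex 1-Lipschitz function with a minimizer in the unit ball to accuracy $\delta$, using $\widetilde O(d^{1/3}\delta^{-2/3})$ rounds of $\operatorname{poly}(d/\delta)$ subgradient queries. Use their algorithm in the reduction above. For fixed $\theta>0$ and $d\le\epsilon^{-4+\theta}$, this takes $\widetilde O(\zeta_r\epsilon^{-2+\theta/3})$ rounds, which is $o(\zeta_r/\epsilon^2)$ as $\epsilon\to0$.

**(ii)** With value queries, $E(d,\delta)$ is $O(d/\delta^2)$ by Shamir (2017) and $\widetilde O(d^2)$ by Protasov (1996). Theorem 1.2(c) gives the upper bound.

For the lower bound we use the result of Zhang et al. (2026). For large $n$ and small $\delta$, they give a distribution of convex, 2-Lipschitz, positively homogeneous functions $\psi$ on $\mathbb R^n$ with the following property. With $k=\min\{n,\delta^{-2}\}$, every algorithm making at most $cnk/\log k$ value queries fails, with constant probability, to minimize $\psi$ over the unit ball to accuracy $5\delta$.

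Their minimum $\psi^*\in[-2,0]$ is not given to the algorithm, so we search for it. For $v\ge\psi^*$, the function
$$\max\{0,\ (\psi-v)/2,\ |y|-1\}$$
is an instance of (Euc). Projecting a $\delta$-solution onto the ball gives a point with $\psi\le v+4\delta$. Bisect on $v$ to precision $\delta$. At each step make $O(\log(1/\delta))$ attempts, each with an algorithm suited to the law conditioned on $v\ge\psi^*$ and on failure so far. Each attempt halves the probability of a wrong decision.

This finds a $5\delta$-minimizer, with arbitrarily small constant failure probability, in $O(\log^2(1/\delta))\,E(n,\delta)$ queries. Hence $E(n,\delta)=\widetilde\Omega(nk)$, and Theorem 1.2(a) applies.

**(iii)** The center-of-gravity method tolerates rounding and gives $E(d,\delta)=O(d\log(1/\delta))$; see Nemirovsky and Yudin (1983). Theorem 1.2(c) gives the upper bound.

The Euclidean lower bound is due to Augustino et al. (2026); see also Childs (2026). We restate their determinant argument in our oracle model. Let $U$ be Haar distributed on $O(k)$, with $k\ge8$, and put
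$$\phi(y)=\max\Bigl\{\tfrac12|(I+U)y|,\ \frac1{10\sqrt k}-y_1\Bigr\}.$$
A first-order answer at $y$ is determined by $Uy$ and $U^\top y$.

- If $\det U=-1$, then $I+U$ has a nontrivial kernel with rotation-invariant law. So $\phi$ is an instance of (Euc) with probability at least $0.9$.
- If $\det U=1$, the expected density of eigenangles is $O(k)$. So, with probability at least $0.9$, the least singular value of $I+U$ is at least $c/k$. Then $\phi>c'k^{-3/2}$ everywhere, for a universal $c'>0$.

Running a solver and checking its output takes $T=E(k,c'k^{-3/2})+1$ queries. This test accepts with probability at least $0.45$ in the first case and at most $0.1$ in the second.

The acceptance probability of a $T$-query algorithm is a finite sum of bounded terms, each depending on the answers at no more than $2T$ points. The vectors $Uy$ and $U^\top y$ at those points fix $U$ on a subspace of dimension at most $4T$, and leave it Haar distributed on the complement. If $4T<k$, each term is therefore independent of $\det U$, and the two acceptance probabilities are equal. Hence $E(k,c'k^{-3/2})\ge k/4-1$.

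Apply Theorem 1.2(b) with $d'=k=\lfloor(d-1)/b\rfloor$. The hypotheses of (iii) ensure that $k\ge8$ and $C\sqrt b\,\epsilon\le c'k^{-3/2}$. ∎

## 7 Perspectives

Up to logarithms, Theorem 1.2 reduces the remaining questions about (Lip) in these models to Euclidean ones. Any new bound on parallel or quantum convex optimization in dimension below $\epsilon^{-4}$ carries over with a factor $\zeta_r$. We have shown that the exponent $4$ is optimal for parallel algorithms, but not for sequential quantum algorithms.

The loss $\log^2(1/\epsilon)$ in the black-box lower bounds comes from the spacing of the scales in Section 5.1. Theorem 1.1 avoids it for one specific chain, and we do not know how far it can be reduced in general. Our lifting also relies on identity (2), which is particular to constant curvature.
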